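\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\begin{frontmatter}

\title{Exact Worst-Case Performance of Linear Quadratic Model Predictive Control with a Detuned Riccati Terminal Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider model predictive control (MPC) whose terminal cost solves the Riccati equation with the control weight multiplied by $\zeta>1$, a design proposed for enlarging the feasible region. For every horizon $\ell$, we determine the supremum of the ratio of closed-loop to optimal cost over all unconstrained, stabilizable and detectable linear quadratic problems. It is an explicit function of a nonlinear version of Landau's constant for bounded power series. This worst case \emph{never improves with the horizon}: it is smallest for $\ell=1$, and rises to $\zeta$ with a gap of exact order $\ell^{-(2/\pi)\arctan\sqrt{\zeta-1}}$. If the true cost of the detuned controller is used as terminal cost instead, the worst case is exactly $(\zeta+1)^2/(4\zeta)$ for every $\ell$. Under convex constraints, this change preserves the feasible region, and the latter bound holds on the terminal set.
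\end{abstract}

\end{frontmatter}

\section{Introduction}
The terminal cost and the terminal constraint of model predictive control (MPC) determine where the scheme is feasible and how well it performs \citep{mayne}. For linear quadratic regulation (LQR) problems, taking both from the unconstrained optimal controller gives optimality near the origin, but often a small feasible region. \citet{li} proposed to take them from the Riccati equation in which the control weight $R$ is replaced by $\zeta R$, with $\zeta>1$. In their examples with $\zeta=50$, the feasible region grows, and the loss of performance is far below their own bounds.

In this work, we ask how much can be lost through this design in the worst case, and how much protection a longer horizon $\ell$ offers. Monotonicity shows that the unconstrained closed-loop cost is at most $\zeta$ times the optimal cost. For a fixed problem, the ratio tends to one as $\ell\to\infty$. We find the best bound that is valid for all problems, and it moves in the opposite direction: it is best for $\ell=1$ and tends to the trivial value $\zeta$. The reason is that MPC replaces a certain transfer function by an interpolant of its first $\ell$ coefficients, and the possible overshoot of this interpolant grows with $\ell$.

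The bounds of \citet{li} rest on contraction, monotonicity, and the Newton step interpretation of MPC in \citep{bertsekas}. \citet{shi} give bounds that are quadratic in the terminal cost error and exponentially small in $\ell$. In both works the constants depend on the problem data. Estimates for nonlinear systems under cost controllability assumptions are given in \citep{grune,kohler}, and the latter notes that a large terminal cost can harm performance. Other terminal costs for large terminal sets are designed in \citep{johansson,mulagaleti}. Closest in purpose to our study is \citep{couthures}, which computes exact dimension-free worst cases of finite horizon LQR trajectories over norm-bounded classes of systems. We treat the infinite horizon cost of the closed loop, with no bounds on the data. We are not aware of an earlier tight bound for the present design.

Our study is also related to function theory. \citet{landau} found the largest possible partial sum of a bounded power series. The quantity that arises here is the analogue for the central, or maximum entropy, interpolant \citep{foias}. Power growth in a neighboring problem, on polynomials orthogonal with respect to a weight bounded above and below, is established in \citep{denisov}. To find the exact exponent in our problem, we use a sector argument in the manner of \citep{helson}. We also borrow from \citep{aptekarev,denisov} the device of building examples from polynomial approximations of $(1-z)^{-\alpha}$.

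Our contributions are as follows:
\begin{itemize}
\item[(1)] We find the exact worst-case cost ratio of the design over unconstrained LQR problems, for all $\zeta>1$ and $\ell\geq1$, in terms of a scalar extremal problem;
\item[(2)] We show that this ratio is nondecreasing in $\ell$, determine its distance from $\zeta$ up to absolute constants, and find its leading term as $\zeta\downarrow1$;
\item[(3)] We find the exact worst case for a classical alternative terminal cost with the same terminal set, and extend some of the bounds to constrained problems started in that set.
\end{itemize}

\section{Worst-Case Bounds for the Linear Quadratic Problem}
\subsection{Preliminaries}
An \emph{LQR problem} has dynamics $x_{k+1}=Ax_k+Bu_k$ and stage cost $x_k'Qx_k+u_k'Ru_k$. The data are real and of arbitrary dimensions, with $R>0$, $Q\geq0$, $(A,B)$ stabilizable, and $(A,\sqrt Q)$ detectable. Let
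$$F(K)=A'\big(K-KB(B'KB+R)^{-1}B'K\big)A+Q.$$
The optimal cost is $x'K^*x$, where $K^*$ is the positive semidefinite fixed point of $F$. The cost of a stabilizing policy $u=Lx$ is written $x'K_Lx$.

Given $K\geq0$ and $\ell\geq1$, MPC minimizes
\begin{equation}\label{eq:mpc}
x_\ell'Kx_\ell+\sum_{k=0}^{\ell-1}\big(x_k'Qx_k+u_k'Ru_k\big)
\end{equation}
from the current state and applies the first control. This defines a gain $\tilde L$. If $K$ lies in the region of decreasing, i.e., $F(K)\leq K$, then $\tilde L$ is stabilizing and
\begin{equation}\label{eq:mono}
K^*\leq K_{\tilde L}\leq F^\ell(K)\leq K;
\end{equation}
see \citep[Section~2]{li}.

Throughout, $\zeta>1$ and
$$r=\sqrt{1-1/\zeta}.$$
Let $K_\zeta$ and $L_\zeta$ be the optimal cost matrix and gain when $R$ is replaced by $\zeta R$. The \emph{detuned design} is $K=K_\zeta$. Since $F(K_\zeta)\leq K_\zeta\leq\zeta K^*$, it satisfies $K_{\tilde L}\leq\zeta K^*$.

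We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the norm of a square summable sequence or of an operator. The supremum norm on the unit disc is $\|\cdot\|_\infty$. A power series is \emph{real} if its coefficients are real. For a bounded real series $G(z)=\sum_jG_jz^j$, the causal convolution $\cT_G$ and its adjoint are
$$(\cT_Gv)_k=\sum_{j=0}^kG_jv_{k-j},\qquad(\cT_G^*v)_k=\sum_{j\geq0}G_j'v_{k+j}.$$
Recall that $\|\cT_G\|=\|G\|_\infty$ and $\cT_{GH}=\cT_G\cT_H$.

A \emph{trajectory} is a square summable pair $(x,u)$ that obeys the dynamics. Choose $C$ and a square $\Omega$ such that $C'C=Q$ and $\Omega'\Omega=\zeta R+B'K_\zeta B$, and put
$$y_k=Cx_k,\quad h_k=(\zeta R)^{1/2}u_k,\quad w_k=\Omega(u_k-L_\zeta x_k).$$
Completing the square in the detuned Riccati equation gives
\begin{equation}\label{eq:step}
|y_k|^2+|h_k|^2+x_{k+1}'K_\zeta x_{k+1}=x_k'K_\zeta x_k+|w_k|^2.
\end{equation}
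As $L_\zeta$ is stabilizing, the trajectories from $x_0$ correspond one-to-one to the square summable sequences $w$, and
$$h=h^0+\cT_Mw,\qquad y=y^0+\cT_Nw.$$
Here $h^0,y^0$ are the responses to $x_0$ with $w=0$, and $M,N$ are real rational functions with no poles in the closed disc. Summing \eqref{eq:step} with $x_0=0$ gives
\begin{equation}\label{eq:iso}
\|\cT_Mw\|^2+\|\cT_Nw\|^2=\|w\|^2.
\end{equation}
Thus $\|M\|_\infty\leq1$, a form of the return difference inequality of \citet{kalman}. For general $x_0$, the true cost of a trajectory is
\begin{equation}\label{eq:cost}
J=\|y\|^2+\zeta^{-1}\|h\|^2=x_0'K_\zeta x_0+\|w\|^2-r^2\|h\|^2.
\end{equation}

\subsection{A Nonlinear Landau Constant}
Let $f$ be a real power series with square matrix coefficients and $\|f\|_\infty\leq r$. Let $T$ be the lower triangular block Toeplitz matrix with first block column $f_0,\dots,f_{\ell-1}$, so that $\|T\|\leq r$. With $E$ the first block column of the identity, define
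\begin{equation}\label{eq:pv}
P=(I-T'T)^{-1}E,\qquad V=TP.
\end{equation}
We identify block columns with polynomials of degree less than $\ell$. Thus $V\equiv fP\pmod{z^\ell}$.

\begin{lem}\label{lma:pv}
For $|z|=1$, we have
\begin{equation}\label{eq:const}
P(z)^*P(z)-V(z)^*V(z)=P(0)\geq I.
\end{equation}
Moreover, $P(z)$ is invertible for $|z|\leq1$.
\end{lem}
\begin{pf}
The block down-shift $Z$ commutes with $T$. Hence
\begin{equation}\label{eq:corr}
P'Z^kP-V'Z^kV=P'(I-T'T)Z^kP.
\end{equation}
The right side is $E'Z^kP$. It vanishes for $k\geq1$, and equals $P(0)=E'(I-T'T)^{-1}E\geq I$ for $k=0$. The left side is the coefficient of $z^{-k}$ on the left of \eqref{eq:const}, which proves that identity. Now replace $f$ by $sf$, $0\leq s\leq1$. By \eqref{eq:const}, $\det P(z)$ never vanishes on the circle, so its number of zeros in the disc is independent of $s$. For $s=0$ it has none.
\end{pf}

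The function $\Psi_f(z)=V(z)P(z)^{-1}$ is the central interpolant of $f_0,\dots,f_{\ell-1}$. We define
\begin{equation}\label{eq:sigma}
\sigma_\ell=\max\big\{\Psi_f(1)\,\big|\,f\text{ real scalar},\ \|f\|_\infty\leq r\big\}.
\end{equation}
The maximum exists because $\Psi_f(1)$ is continuous in $(f_0,\dots,f_{\ell-1})$, which ranges over a compact set. Since $\Psi_{-f}=-\Psi_f$, it is also the maximum of $|\Psi_f(1)|$. We have $\sigma_1=r$, and $\sigma_\ell<1$ by \eqref{eq:const}. The next lemma, proved in Appendix~\ref{app:scalar}, shows that neither matrix coefficients nor other frequencies give larger values.

\begin{lem}\label{lma:scalar}
For every real square matrix series $f$ with $\|f\|_\infty\leq r$, we have $\|\Psi_f\|_\infty\leq\sigma_\ell$.
\end{lem}

The theorem of \citet{landau} states that every scalar $g$ with $\|g\|_\infty\leq1$ satisfies
$$|g_0+\dots+g_{\ell-1}|\leq\Lambda_\ell=\sum_{k=0}^{\ell-1}\binom{2k}{k}^216^{-k},$$
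with equality for a real $g$. One has $\Lambda_\ell\sim\pi^{-1}\log\ell$. The corresponding facts about $\sigma_\ell$ are proved in Appendix~\ref{app:growth}.

\begin{lem}\label{lma:growth}
Let $\alpha=\frac2\pi\arcsin r=\frac2\pi\arctan\sqrt{\zeta-1}$.
\begin{itemize}
\item[(a)] We have $\sigma_1<\sigma_2\leq\sigma_3\leq\cdots$.
\item[(b)] We have $\sigma_\ell\leq r\Lambda_\ell$, and $\sigma_\ell/r\to\Lambda_\ell$ as $r\downarrow0$.
\item[(c)] For all $\zeta>1$ and $\ell\geq1$,
$$\tfrac14\zeta\ell^\alpha\leq\frac{1+\sigma_\ell}{1-\sigma_\ell}\leq4e^2\zeta\ell^\alpha.$$
\end{itemize}
\end{lem}

\subsection{Performance Bound via Interpolation}
By \eqref{eq:cost}, the optimal trajectory satisfies
\begin{equation}\label{eq:opt}
w^*=r^2\cT_M^*h^*.
\end{equation}
Our first step is to show that MPC obeys the same equation, with $rM$ replaced by its central interpolant.

\begin{lem}\label{lma:loop}
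Under the detuned design, every closed-loop trajectory satisfies $w=r\cT_\Psi^*h$, where $\Psi=\Psi_{rM}$. In particular, $\|w\|\leq r\sigma_\ell\|h\|$.
\end{lem}
\begin{pf}
Form $T,P,V$ from $f=rM$. Stack $\ell$ consecutive values of $w$ and $h$, starting at a state $x$, as $\mathbf w$ and $\mathbf h$. For any controls, $r\mathbf h=\mathbf g(x)+T\mathbf w$, where $\mathbf g(x)$ depends only on $x$. By \eqref{eq:step}, the objective \eqref{eq:mpc} equals
$$x'K_\zeta x+|\mathbf w|^2-|\mathbf g(x)+T\mathbf w|^2.$$
Its minimizer is $(I-T'T)^{-1}T'\mathbf g(x)$, whose first block is $V'\mathbf g(x)$. So the closed loop satisfies $w_k=V'\mathbf g(x_k)$.

Now let $\mathbf w,\mathbf h$ be the \emph{closed-loop} values at times $k,\dots,k+\ell-1$. Then
\begin{align*}
P'\mathbf w-rV'\mathbf h&=P'(I-T'T)\mathbf w-V'\mathbf g(x_k)\\
&=w_k-V'\mathbf g(x_k)=0.
\end{align*}
As $k$ is arbitrary, $\cT_P^*w=r\cT_V^*h=r\cT_P^*\cT_\Psi^*h$. The operator $\cT_P$ is invertible by Lemma~\ref{lma:pv}, which gives the first claim. The second follows from Lemma~\ref{lma:scalar}.
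\end{pf}

To turn this into a cost bound, we introduce
$$\theta(\sigma,t)=\Big(\frac{\sigma+rt}{1+\sigma rt}\Big)^2=1-\frac{(1-\sigma^2)(1-r^2t^2)}{(1+\sigma rt)^2}.$$
It is strictly increasing in both $\sigma\in[0,1)$ and $t\in[0,1]$.

\begin{lem}\label{lma:cone}
Let a trajectory from $x_0$ have cost $J$ and satisfy $\|w\|\leq r\sigma\|h\|$, where $0\leq\sigma<1$. Put $J^*=x_0'K^*x_0$ and $\Delta=x_0'(K_\zeta-K^*)x_0$. Then for some $t\in[0,1]$,
\begin{equation}\label{eq:cone}
J-J^*\leq\theta(\sigma,t)\Delta,\qquad\Delta\leq(\zeta-1)(1-t^2)J^*.
\end{equation}
\end{lem}
\begin{pf}
Let $\nu=\|h^*\|$ and $v=\cT_M^*h^*$. Define $t\in[0,1]$ by $\|v\|=t\nu$, with $t=0$ if $\nu=0$. By \eqref{eq:cost} and \eqref{eq:opt}, $\|w^*\|=r^2t\nu$ and
\begin{gather}
\Delta=r^2\nu^2-\|w^*\|^2=r^2\nu^2(1-r^2t^2),\label{eq:delta}\\
J-J^*\leq\Delta-r^2(1-\sigma^2)\|h\|^2.\label{eq:loss}
\end{gather}
If $\nu=0$, the claim follows, so let $\nu>0$.

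Since $h-h^*=\cT_M(w-w^*)$, equation \eqref{eq:opt} gives $r^2\langle h-h^*,h^*\rangle=\langle w-w^*,w^*\rangle$. Therefore
$$\Delta=r^2\langle h,h^*\rangle-\langle w,w^*\rangle\leq r^2\nu(1+\sigma rt)\|h\|.$$
Squaring and using \eqref{eq:delta}, we get
$$r^2\|h\|^2\geq\Delta\frac{1-r^2t^2}{(1+\sigma rt)^2}.$$
Inserting this in \eqref{eq:loss} proves the first inequality.

If $t=0$, the second follows from $J^*\geq\nu^2/\zeta$ and $\zeta r^2=\zeta-1$. Let $t>0$. Stationarity of $\|y\|^2+\zeta^{-1}\|h\|^2$ at $w^*$ in the direction $v$ gives
$$\langle y^*,\cT_Nv\rangle=-\zeta^{-1}\langle h^*,\cT_Mv\rangle=-t^2\nu^2/\zeta.$$
In particular, $\|\cT_Mv\|\geq t^2\nu$. By \eqref{eq:iso}, $\|\cT_Nv\|^2\leq t^2\nu^2(1-t^2)$. The Cauchy--Schwarz inequality now shows that $t<1$ and $\|y^*\|^2\geq t^2\nu^2/(\zeta^2(1-t^2))$. Thus
$$J^*=\|y^*\|^2+\frac{\nu^2}{\zeta}\geq\frac{\nu^2(1-r^2t^2)}{\zeta(1-t^2)}=\frac{\Delta}{(\zeta-1)(1-t^2)}.$$
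\end{pf}

We can now state the main result.

\begin{prop}\label{prop:main}
Let $\zeta>1$, $\ell\geq1$, and
\begin{equation}\label{eq:W}
W_\ell(\zeta)=1+(\zeta-1)\max_{0\leq t\leq1}(1-t^2)\Big(\frac{\sigma_\ell+rt}{1+\sigma_\ell rt}\Big)^2.
\end{equation}
For every LQR problem, the detuned design satisfies
\begin{gather}
K_{\tilde L}\leq W_\ell(\zeta)K^*,\label{eq:main1}\\
K_{\tilde L}-K^*\leq\Big(\frac{\sigma_\ell+r}{1+\sigma_\ell r}\Big)^2(K_\zeta-K^*).\label{eq:main2}
\end{gather}
For every $\zeta$ and $\ell$, neither constant can be decreased, even among single-input problems.
\end{prop}
\begin{pf}
By Lemma~\ref{lma:loop}, Lemma~\ref{lma:cone} applies to every closed-loop trajectory with $\sigma=\sigma_\ell$. Combining the two inequalities in \eqref{eq:cone} gives \eqref{eq:main1}. The first one and $t\leq1$ give \eqref{eq:main2}. Problems that approach equality are constructed in Appendix~\ref{app:tight}.
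\end{pf}

\begin{rem}
The constants remain best possible if we also require $Q>0$ and $(A,B)$ controllable. Such problems are dense, and $K^*$, $K_\zeta$ and $K_{\tilde L}$ are continuous in the data, so a violation of a smaller constant survives a small perturbation.
\end{rem}

\subsection{Dependence on the Horizon}
\begin{prop}\label{prop:horizon}
Let $\zeta>1$ and $\alpha=\frac2\pi\arctan\sqrt{\zeta-1}$.
\begin{itemize}
\item[(a)] We have
$$\zeta-1+1/\zeta\leq W_1(\zeta)<W_2(\zeta)\leq W_3(\zeta)\leq\dots<\zeta.$$
\item[(b)] For all $\ell\geq1$,
$$\frac1{120}\,\ell^{-\alpha}\leq\frac{\zeta-W_\ell(\zeta)}{1-1/\zeta}\leq16\,\ell^{-\alpha}.$$
\item[(c)] Let $c_\ell=\max_{0\leq t\leq1}(1-t^2)(\Lambda_\ell+t)^2$. Then
$$W_\ell(\zeta)\leq1+c_\ell\frac{(\zeta-1)^2}{\zeta},\qquad\lim_{\zeta\downarrow1}\frac{W_\ell(\zeta)-1}{(\zeta-1)^2}=c_\ell.$$
\end{itemize}
\end{prop}
\begin{pf}
(a) Taking $t=0$ in \eqref{eq:W} gives the first inequality. The others follow from Lemma~\ref{lma:growth}(a), the monotonicity of $\theta$, and $\sigma_\ell<1$.

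(b) We have
$$\zeta-W_\ell(\zeta)=(\zeta-1)\min_{0\leq t\leq1}\big[1-(1-t^2)\theta(\sigma_\ell,t)\big].$$
The bracket equals $1-\sigma_\ell^2$ at $t=0$. It is at least $1/4$ for $t\geq1/2$, and at least $1-\theta(\sigma_\ell,t)\geq(1-\sigma_\ell^2)/3$ for $t\leq1/2$. So the minimum lies between $(1-\sigma_\ell^2)/4$ and $1-\sigma_\ell^2$. By Lemma~\ref{lma:growth}(c) and $1\leq(1+\sigma_\ell)^2\leq4$,
$$\frac{1}{4e^2\zeta\ell^\alpha}\leq1-\sigma_\ell^2\leq\frac{16}{\zeta\ell^\alpha}.$$
It remains to note that $16e^2<120$.

(c) By Lemma~\ref{lma:growth}(b), $\theta(\sigma_\ell,t)/r^2$ is at most $(\Lambda_\ell+t)^2$, and tends to this value uniformly in $t$ as $r\downarrow0$. Insert this in \eqref{eq:W}.
\end{pf}

\begin{rem}
Part (c) is a quadratic bound of Newton type whose constant does not depend on the problem. Since $\Lambda_\ell^2\leq c_\ell\leq\Lambda_\ell^2+1$, the best such constant grows like $\pi^{-2}\log^2\ell$. None of this conflicts with the convergence $K_{\tilde L}\to K^*$ for a fixed problem, because the worst problems change with $\ell$. It shows that a guarantee which improves with the horizon must use information about the problem.
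\end{rem}

\section{An Alternative Terminal Cost and Constrained Problems}
\subsection{The True Cost of the Detuned Controller}
The detuned design gets its terminal set from the gain $L_\zeta$. A classical way to match a terminal cost to a given gain is to solve a Lyapunov equation \citep{mayne,johansson}. Here this gives $K=K_{L_\zeta}$, the solution of
$$K=(A+BL_\zeta)'K(A+BL_\zeta)+Q+L_\zeta'RL_\zeta.$$
Its worst case turns out to be the constant of the Kantorovich inequality.

\begin{prop}\label{prop:alt}
For every LQR problem and every $\ell\geq1$, MPC with $K=K_{L_\zeta}$ satisfies
\begin{equation}\label{eq:alt}
K_{\tilde L}\leq K_{L_\zeta}\leq\frac{(\zeta+1)^2}{4\zeta}K^*.
\end{equation}
For every $\zeta>1$ and $\ell\geq1$, the resulting bound on $K_{\tilde L}$ is best possible, even among single-input problems.
\end{prop}
\begin{pf}
Since $F(K_{L_\zeta})\leq K_{L_\zeta}$, the first inequality follows from \eqref{eq:mono}. The policy $L_\zeta$ has $w=0$, so Lemma~\ref{lma:cone} applies to it with $\sigma=0$. Its cost ratio is thus at most
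$$1+(\zeta-1)r^2\max_tt^2(1-t^2)=1+\frac{(\zeta-1)^2}{4\zeta}.$$
Tightness is proved in Appendix~\ref{app:tight}.
\end{pf}

By Prop.~\ref{prop:horizon}(a), $W_\ell(\zeta)-1\geq(\zeta-1)^2/\zeta$. Passing from $K_\zeta$ to $K_{L_\zeta}$ therefore divides the worst-case relative loss by at least four, for all $\zeta$ and $\ell$. As $\zeta\downarrow1$, the factor tends to $4c_\ell$. This compares worst cases, and need not order the two designs on a given problem.

\subsection{Performance Bounds under Constraints}
Now impose $x_k\in\hat X$ and $u_k\in U$, and add the terminal constraint $x_\ell\in S$ to \eqref{eq:mpc}. We assume that the three sets are compact and convex with the origin in their interiors, and that
$$S\subset\hat X,\qquad L_\zeta S\subset U,\qquad(A+BL_\zeta)S\subset S.$$
Let $J_{\tilde\mu}(x)$ be the closed-loop cost of MPC and $J^*(x)$ the constrained optimal cost. The feasible region depends on $S$ and not on $K$, so it is the same for both designs.

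\begin{prop}\label{prop:con}
Under the above assumptions, the following hold.
\begin{itemize}
\item[(a)] If $K=K_{L_\zeta}$, then $J_{\tilde\mu}\leq\frac{(\zeta+1)^2}{4\zeta}J^*$ on $S$, for all $\ell$.
\item[(b)] If $K=K_\zeta$ and $\ell=1$, then $J_{\tilde\mu}\leq W_1(\zeta)J^*$ on $S$.
\item[(c)] The constants in (a) and (b) are best possible. If $K=K_\zeta$ and $\ell\geq2$, no constant below $W_\ell(\zeta)$ is valid on $S$ for all problems.
\end{itemize}
\end{prop}
\begin{pf}
(a) On $S$, the control $L_\zeta x$ is admissible, keeps the state in $S$, and decreases $x'K_{L_\zeta}x$ by the stage cost. The monotonicity bound of \citep[Section~3]{li} then gives $J_{\tilde\mu}(x)\leq x'K_{L_\zeta}x$ on $S$. Apply \eqref{eq:alt} and $x'K^*x\leq J^*(x)$.

(b) The closed loop stays in $S$. At each time it minimizes $|w_k|^2-r^2|h_k|^2$ over a convex set that contains $w_k=0$. The first order condition gives $|w_k|^2\leq r^2h_k'M(0)w_k$, so $|w_k|\leq r^2|h_k|$. By \eqref{eq:step} the total cost is at most $x_0'K_\zeta x_0$, and by detectability the state is square summable. Hence Lemma~\ref{lma:cone} applies with $\sigma=r=\sigma_1$, and $J_{\tilde\mu}(x)\leq W_1(\zeta)x'K^*x$.

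(c) For small $x$, the unconstrained optimal trajectory is feasible, and so are all the plans along the unconstrained MPC closed loop. Then $J_{\tilde\mu}(x)=x'K_{\tilde L}x$ and $J^*(x)=x'K^*x$. Apply Props.~\ref{prop:main} and \ref{prop:alt}.
\end{pf}

We do not know whether constraints can push the worst case on $S$ above $W_\ell(\zeta)$ when $\ell\geq2$.

\section{Numerical Examples}
\begin{exmp}[Values of the bounds]
For $\ell=1$, the maximum in \eqref{eq:W} is attained at the positive root of $r^2t^2+(2-r^2)t=1-r^2$. Table~\ref{tb:values} lists the resulting values. For $\zeta=2$ and $\ell=2$, the function $f=r(s+z)/(1+sz)$ with $s=0.565$ gives $\sigma_2>0.79$. Taking $t=0.23$ then gives $W_2(2)>1.67$, against $W_1(2)\approx1.58$. The constants in Prop.~\ref{prop:horizon}(c) include $c_1=27/16$, $c_2\approx2.31$, $c_3\approx2.70$ and $c_{10}\approx4.03$.
\begin{table}[hb]
\begin{center}
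\caption{Worst-case cost ratios}\label{tb:values}
\begin{tabular}{lcccc}
$\zeta$&$1.1$&$2$&$5$&$50$\\\hline
$K_\zeta$, $\ell=1$&$1.014$&$1.581$&$4.298$&$49.04$\\
$K_\zeta$, $\ell\to\infty$&$1.1$&$2$&$5$&$50$\\
$K_{L_\zeta}$, any $\ell$&$1.002$&$1.125$&$1.8$&$13.005$\\\hline
\end{tabular}
\end{center}
\end{table}
\end{exmp}

\begin{exmp}[A nearly worst problem with two states]
Consider an integrator with a slowly decaying load,
$$\xi_{k+1}=\xi_k+u_k+d_k,\qquad d_{k+1}=\lambda d_k,$$
with stage cost $q\xi_k^2+u_k^2$ and $\ell=1$. The first row of $K_\zeta$ is $\big(\kappa,\ \zeta\kappa/(\kappa+\zeta-\lambda\zeta)\big)$, where $\kappa>0$ solves $\kappa^2=q(\zeta+\kappa)$. As $\lambda\uparrow1$, the MPC law tends to
$$u=-\frac{\kappa\xi+(\kappa+\zeta)d}{1+\kappa}.$$
For $d_0\neq0$ the cost is dominated by the slow mode. In the limit, this mode has $u=-d$ and $\xi=-(\zeta-1)d/\kappa$, whereas the optimal law gives $u=-d$ and $\xi=0$. The cost ratio therefore tends to $1+(\zeta-1)^2/(\zeta+\kappa)$. For $\zeta=50$ and $q\downarrow0$ this approaches $49.02$, close to the worst case $49.04$.
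\end{exmp}

\section{Conclusion}
We determined the worst-case cost ratio of unconstrained MPC with a detuned Riccati terminal cost. It is governed by the overshoot of a central interpolant, and a longer horizon never reduces it. Evaluating the detuned controller with the original weights keeps the feasible region and reduces the worst-case relative loss at least fourfold.

\begin{thebibliography}{99}
\bibitem[Aptekarev et~al.(2014)]{aptekarev}
Aptekarev, A., Denisov, S., and Tulyakov, D. (2014). On a problem by Steklov. arXiv:1402.1145.
\bibitem[Bertsekas(2022)]{bertsekas}
Bertsekas, D.P. (2022). \emph{Lessons from AlphaZero for Optimal, Model Predictive, and Adaptive Control}. Athena Scientific.
\bibitem[Couthures et~al.(2026)]{couthures}
Couthures, A., Bianchin, G., and Hendrickx, J.M. (2026). Performance estimation reveals worst-case limitations of finite-horizon LQR. arXiv:2612.24277.
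\bibitem[Denisov(2016)]{denisov}
Denisov, S. (2016). The growth of polynomials orthogonal on the unit circle with respect to a weight $w$ that satisfies $w,1/w\in L^\infty(\mathbb T)$. arXiv:1611.00267.
\bibitem[Foias and Frazho(1990)]{foias}
Foias, C. and Frazho, A.E. (1990). \emph{The Commutant Lifting Approach to Interpolation Problems}. Birkh\"auser.
\bibitem[Gr\"une and Rantzer(2008)]{grune}
Gr\"une, L. and Rantzer, A. (2008). On the infinite horizon performance of receding horizon controllers. \emph{IEEE Trans. Automat. Control}, 53, 2100--2111.
\bibitem[Helson and Szeg\H{o}(1960)]{helson}
Helson, H. and Szeg\H{o}, G. (1960). A problem in prediction theory. \emph{Ann. Mat. Pura Appl.}, 51, 107--138.
\bibitem[Johansson and Taghavian(2024)]{johansson}
Johansson, M. and Taghavian, H. (2024). Stable MPC with maximal terminal sets and quadratic terminal costs. arXiv:2406.02760.
\bibitem[Kalman(1964)]{kalman}
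Kalman, R.E. (1964). When is a linear control system optimal? \emph{J. Basic Eng.}, 86, 51--60.
\bibitem[K\"ohler et~al.(2021)]{kohler}
K\"ohler, J., Zeilinger, M.N., and Gr\"une, L. (2021). Stability and performance analysis of NMPC: Detectable stage costs and general terminal costs. arXiv:2110.11021.
\bibitem[Landau(1913)]{landau}
Landau, E. (1913). Absch\"atzung der Koeffizientensumme einer Potenzreihe. \emph{Arch. Math. Phys.}, 21, 42--50 and 250--255.
\bibitem[Li et~al.(2022)]{li}
Li, Y., Karapetyan, A., Lygeros, J., Johansson, K.H., and M\aa rtensson, J. (2022). Performance bounds of model predictive control for unconstrained and constrained linear quadratic problems and beyond. arXiv:2211.06187.
\bibitem[Mayne et~al.(2000)]{mayne}
Mayne, D.Q., Rawlings, J.B., Rao, C.V., and Scokaert, P.O.M. (2000). Constrained model predictive control: Stability and optimality. \emph{Automatica}, 36, 789--814.
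\bibitem[Mulagaleti et~al.(2026)]{mulagaleti}
Mulagaleti, S.K., Houska, B., Zanon, M., and Villanueva, M.E. (2026). On piecewise quadratic terminal costs for MPC. arXiv:2605.18510.
\bibitem[Shi et~al.(2023)]{shi}
Shi, S., Tsiamis, A., and De~Schutter, B. (2023). Suboptimality analysis of receding horizon quadratic control with unknown linear systems and its applications in learning-based control. arXiv:2301.07876.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lma:scalar}}\label{app:scalar}
For a scalar or vector polynomial $a$ of degree less than $\ell$, let $a^\sharp(z)=z^{\ell-1}a(1/\bar z)^*$. We use the Fej\'er--Riesz theorem in the following form. An even, nonnegative and nonzero trigonometric polynomial of degree less than $\ell$ equals $|a|^2$ on the circle, for a real polynomial $a$ of degree less than $\ell$ with no zeros in the open disc.

Fix $z_0$ on the circle and a complex vector $v$ with $V(z_0)v\neq0$. It suffices to show that $|V(z_0)v|\leq\sigma_\ell|P(z_0)v|$. Put
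$$\hat p(z)=\begin{bmatrix}P(z_0z)v\\P(\bar z_0z)\bar v\end{bmatrix},\qquad\hat b(z)=\begin{bmatrix}V(z_0z)v\\V(\bar z_0z)\bar v\end{bmatrix},$$
and $\hat f(z)=\operatorname{diag}\big(f(z_0z),f(\bar z_0z)\big)$. Then $\hat b\equiv\hat f\hat p\pmod{z^\ell}$. On the circle, $|\hat p|^2$ and $|\hat b|^2$ are even, and differ by a positive constant in view of \eqref{eq:const}. Let $p$ and $q$ be their respective Fej\'er--Riesz factors, and set
$$b=q^\sharp,\qquad\phi=(\hat b^\sharp/q)\,\hat f\,(\hat p/p).$$
The two factors in parentheses are rational, analytic in the open disc, and of norm one on the circle. Hence the scalar function $\phi$ has $\|\phi\|_\infty\leq r$. Since $\hat b^\sharp\hat b=qq^\sharp$, we have
$$\phi p\equiv\hat b^\sharp\hat b/q=b\pmod{z^\ell}.$$
Both properties persist when $\phi(z)$ is replaced by $(\phi(z)+\overline{\phi(\bar z)})/2$, so we may take $\phi$ real.

Let $T$ now be the Toeplitz matrix of $\phi$, so that $b=Tp$. As $|p|^2-|b|^2$ is constant on the circle, the computation \eqref{eq:corr} gives $p'(I-T'T)Z^kp=0$ for $1\leq k<\ell$. Since $p(0)\neq0$, these vectors $Z^kp$ span the orthogonal complement of $E$. So $(I-T'T)p$ is a nonzero multiple of $E$, and $\Psi_\phi=b/p$. We conclude that
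$$\frac{|V(z_0)v|}{|P(z_0)v|}=\frac{|\hat b(1)|}{|\hat p(1)|}=|\Psi_\phi(1)|\leq\sigma_\ell.$$

\section{Proof of Lemma~\ref{lma:growth}}\label{app:growth}
In this appendix $f$ is real and scalar, and we write $p,b$ for the polynomials $P,V$ in \eqref{eq:pv}.

\emph{Part (a).} Passing from $(f,\ell)$ to $(zf,\ell+1)$ leaves $p$ unchanged and replaces $b$ by $zb$. Hence $\sigma_{\ell+1}\geq\sigma_\ell$. For $\ell=2$, direct computation gives
$$\Psi_f(1)=\frac{f_0(1-f_0^2)+f_1}{1-f_0^2+f_0f_1}.$$
For $f=r(s+z)/(1+sz)$, this is $r+r(1-r^2)s+O(s^2)$, which exceeds $\sigma_1=r$ for small $s>0$.

\emph{Part (b).} The polynomial $b$ is a partial sum of $fp$. Landau's theorem, applied to the rotations of $fp$, gives $\|b\|_\infty\leq r\Lambda_\ell\|p\|_\infty$. By \eqref{eq:const},
$$\Psi_f(1)^2=1-\frac{p(0)}{p(1)^2}\leq1-\frac{p(0)}{\|p\|_\infty^2}=\frac{\|b\|_\infty^2}{\|p\|_\infty^2}\leq r^2\Lambda_\ell^2.$$
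Conversely, let $f=rg$, where $g$ is Landau's extremal function. Then $p=1+O(r^2)$ and $|\Psi_f(1)|=r\Lambda_\ell+O(r^3)$.

\emph{Part (c).} Let $\Pi$ be the matrix that reverses the order of $\ell$ coordinates, so that $\Pi a=a^\sharp$ for real $a$. The matrix $H=\Pi T$ is symmetric, with $H^2=T'T$ and $\|H\|\leq r$. Put
$$X=p+b^\sharp=(I+H)p=(I-H)^{-1}E.$$
Multiplying $HX=X-E$ by $\Pi$ shows that $X$ is the unique real polynomial of degree less than $\ell$ such that
\begin{equation}\label{eq:X}
fX\equiv X^\sharp-z^{\ell-1}\pmod{z^\ell}.
\end{equation}
Since $X(1)=p(1)+b(1)$ and $p(1)^2-b(1)^2=p(0)$,
\begin{equation}\label{eq:ratio}
\frac{1+\Psi_f(1)}{1-\Psi_f(1)}=\frac{X(1)^2}{p(0)}.
\end{equation}
The spectral theorem for $H$ also gives
\begin{equation}\label{eq:zero}
0<X(0)\leq(1+r)p(0),\qquad p(0)\leq\zeta.
\end{equation}

We first prove the upper bound. By \eqref{eq:X}, the function
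$$\Phi=z^{1-\ell}X(X^\sharp-fX)$$
is bounded and analytic in the disc, with $\Phi(0)=X(0)$. Almost everywhere on the circle, $\big|\Phi-|X|^2\big|\leq r|X|^2$. Thus
$$|\arg\Phi|\leq\arcsin r=\pi\alpha/2,\qquad\re\Phi\geq(1-r)|X|^2.$$
Both inequalities extend to the disc by the Poisson formula, since the sector is convex and $|X|^2$ is subharmonic. So $\Phi^{1/\alpha}$ has nonnegative real part, and the Schwarz lemma gives
$$(1-r)X(s)^2\leq|\Phi(s)|\leq X(0)\Big(\frac{1+s}{1-s}\Big)^\alpha,\quad0\leq s<1.$$
On the circle $|b^\sharp|<|p|$. By Lemma~\ref{lma:pv} and Rouch\'e's theorem, every zero $\omega$ of $X$ has $|\omega|>1$, and hence $|1-\omega|\leq\frac2{1+s}|s-\omega|$. Choose $s=(\ell-1)/(\ell+1)$. Then
$$|X(1)|\leq(1+1/\ell)^{\ell-1}|X(s)|\leq e|X(s)|.$$
Together with \eqref{eq:zero}, this yields
$$\frac{X(1)^2}{p(0)}\leq e^2\frac{1+r}{1-r}\ell^\alpha\leq4e^2\zeta\ell^\alpha.$$

For the lower bound, write $(1-z)^{-\alpha}=\sum_k\gamma_kz^k$. In the disc, this function takes values in the closed convex set
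$$\big\{\omega\,\big|\,|\arg\omega|\leq\pi\alpha/2,\ \re\omega\geq1/2\big\}.$$
Indeed, $\re(1-z)^{-1}>1/2$, and $\cos\alpha\varphi\geq(\cos\varphi)^\alpha$ for $|\varphi|<\pi/2$. The Fej\'er mean
$$\Theta(z)=\sum_{k=0}^{\ell-1}(1-k/\ell)\gamma_kz^k$$
is an average of rotations of the function, so it maps the closed disc into the same set. We have $\Theta(0)=1$. Also, $\ell\,\Theta(1)$ is the coefficient of $z^{\ell-1}$ in $(1-z)^{-\alpha-2}$, so
$$\Theta(1)=\prod_{k=2}^\ell\Big(1+\frac\alpha k\Big)\geq\prod_{k=2}^\ell\Big(1+\frac1k\Big)^\alpha\geq\frac{\ell^\alpha}2.$$
Let $Y$ be the Fej\'er--Riesz factor of $\re\Theta$. It has no zeros in the closed disc, and $Y(0)^2\geq1/2$ by the minimum modulus principle. Define
$$f=\frac{Y^\sharp}{Y}-\frac{z^{\ell-1}\Theta}{\zeta Y^2}.$$
On the circle, using $\tan^2(\pi\alpha/2)=\zeta-1$, we obtain
$$|f|^2=\Big|1-\frac{\Theta}{\zeta\re\Theta}\Big|^2\leq\Big(1-\frac1\zeta\Big)^2+\frac{\zeta-1}{\zeta^2}=r^2.$$
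So $f$ is admissible in \eqref{eq:sigma}. The polynomial $X=\zeta Y(0)Y$ satisfies \eqref{eq:X}. By \eqref{eq:ratio} and \eqref{eq:zero},
$$\frac{1+\sigma_\ell}{1-\sigma_\ell}\geq\frac{\zeta^2Y(0)^2\Theta(1)}{p(0)}\geq\frac{\zeta\ell^\alpha}4.$$

\section{Tightness of the bounds}\label{app:tight}
We allow complex initial states. This is harmless, since an inequality between real symmetric matrices also holds for their Hermitian forms. For $|\lambda|<1$, let $e_\lambda$ be the unit sequence $\big(\sqrt{1-|\lambda|^2}\,\lambda^k\big)_{k\geq0}$.

\subsection{A Family of Test Problems}
Let $M$ be any real rational scalar function with no poles in the closed disc, $\|M\|_\infty<1$, and $M(0)\neq0$. By spectral factorization, there is a real rational $N$ with $|M|^2+|N|^2=1$ on the circle, such that $N(z)/z$ has no zeros or poles in the closed disc.

\begin{lem}\label{lma:real}
For every $|\lambda|<1$, there is a single-input LQR problem whose transfer functions from $w$ to $h$ and $y$ are $M$ and $N$, and an initial state with $h^0=N(\lambda)e_\lambda$ and $y^0=-M(\lambda)e_\lambda$.
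\end{lem}
\begin{pf}
Take a real minimal realization $(A_0,B_0,C_1,C_2)$ of the pair $(M,N)$, with $z$ the unit delay. Add a state $d\in\mathbb C\cong\mathbb R^2$ as follows:
\begin{align*}
\xi_{k+1}&=A_0\xi_k+B_0w_k,\qquad d_{k+1}=\lambda d_k,\\
h_k&=C_1\xi_k+M(0)w_k+\re\big(N(\lambda)d_k\big),\\
y_k&=C_2\xi_k-\re\big(M(\lambda)d_k\big).
\end{align*}
Set $x=(\xi,d)$ and $u=h/\sqrt\zeta$. As $M(0)\neq0$, we can solve for $w=\Omega(u-Lx)$, where $\Omega=\sqrt\zeta/M(0)$. Substitution gives a system with control $u$. We take the stage cost $y_k^2+u_k^2$.

The gain $L$, which corresponds to $w=0$, is stabilizing. To check detectability, consider a solution $x_k=\mu^kx_0$ with $|\mu|\geq1$, $u=0$ and $y=0$. Then $d=0$, $\xi_0=(\mu I-A_0)^{-1}B_0w_0$, and $0=y_0=N(1/\mu)w_0$. So $w_0=0$ and $x_0=0$.

Next we show that every response with $w=0$ satisfies
\begin{equation}\label{eq:orth}
\cT_M^*h^0+\cT_N^*y^0=0.
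\end{equation}
For states $(0,d)$, this follows from $\cT_G^*e_\lambda=G(\lambda)e_\lambda$. A state $(\xi,0)$ is reached from rest by an input supported on finitely many negative times. The pair $(M,N)$ acts isometrically on two-sided sequences. So the output of this input is orthogonal to the output of every input supported on $k\geq0$, which is \eqref{eq:orth}.

By \eqref{eq:orth}, the cost with control weight $\zeta$ is
$$\|y\|^2+\|h\|^2=\|y^0\|^2+\|h^0\|^2+\|w\|^2.$$
Hence $L=L_\zeta$, and comparison with \eqref{eq:step} gives $\Omega^2=\zeta+B'K_\zeta B$. So $w,h,y$ are the signals of Section~2. Finally, the states $(0,1)$ and $(0,-i)$ produce the real and imaginary parts of $(N(\lambda)\lambda^k,-M(\lambda)\lambda^k)$. A complex combination of them is the required state.
\end{pf}

Fix $M$ and a point $z_0$ on the circle, put $t=|M(z_0)|$, and let $\lambda\to\bar z_0$. Then $\|\cT_ze_\lambda-z_0e_\lambda\|^2=2-2\re(z_0\lambda)\to0$. It follows that, for every real $G$ analytic on the closed disc,
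\begin{equation}\label{eq:eig}
\cT_Ge_\lambda=G(z_0)e_\lambda+o(1),\quad\cT_G^*e_\lambda=\overline{G(z_0)}e_\lambda+o(1)
\end{equation}
in norm. For the initial state of Lemma~\ref{lma:real}, $\|h^0\|^2\to1-t^2$ and $x_0^*K_\zeta x_0=\|h^0\|^2+\|y^0\|^2\to1$. By \eqref{eq:opt},
$$h^*=(I-r^2\cT_M\cT_M^*)^{-1}h^0=\frac{h^0}{1-r^2t^2}+o(1).$$
With $\Delta$ and $J^*$ as in Lemma~\ref{lma:cone}, equation \eqref{eq:cost} gives
\begin{equation}\label{eq:lim}
\Delta\to\frac{r^2(1-t^2)}{1-r^2t^2},\qquad J^*\to\frac{1-r^2}{1-r^2t^2}.
\end{equation}

\subsection{Tightness in Prop.~\ref{prop:main}}
Let $0\leq t<1$ and $z_0=1$. Suppose that $M(1)=-t$, and write $\Psi=\Psi_{rM}$ and $\psi=\Psi(1)$. By Lemma~\ref{lma:loop}, the closed loop satisfies $(I-r\cT_M\cT_\Psi^*)h=h^0$. This operator has a bounded inverse that does not depend on $\lambda$, so \eqref{eq:eig} gives
$$h=\frac{h^0}{1+\psi rt}+o(1),\qquad w=r\psi h+o(1).$$
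From \eqref{eq:cost} and \eqref{eq:lim}, we obtain
$$\frac{J-J^*}{\Delta}\to\theta(\psi,t),\qquad\frac{\Delta}{J^*}\to(\zeta-1)(1-t^2).$$
Both constants in Prop.~\ref{prop:main} are therefore tight, provided that for each $t$ we can bring $\psi$ arbitrarily close to $\sigma_\ell$.

Let $f$ attain the maximum in \eqref{eq:sigma}. Take a Fej\'er mean of $f/r$ of high order, shrink it slightly, and perturb its constant term if needed. This gives a real polynomial $M_1$ with $\|M_1\|_\infty<1$ and $M_1(0)\neq0$, whose first $\ell$ coefficients are as close as we wish to those of $f/r$. For $0<s<1$, put $\chi(z)=(s-z)/(1-sz)$ and
$$M=\Big(\frac{1+\chi}2\Big)^2M_1-t\Big(\frac{1-\chi}2\Big)^2.$$
Since $|1+\chi|^2+|1-\chi|^2\leq4$ in the disc, $\|M\|_\infty<1$. Since $\chi(1)=-1$, we have $M(1)=-t$. As $s\uparrow1$, $\chi\to1$ uniformly on compact subsets of the open disc, so each coefficient of $M$ tends to that of $M_1$. Hence $M(0)\neq0$ for $s$ near one, and $\psi$ can be made arbitrarily close to $\sigma_\ell$.

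\subsection{Tightness in Prop.~\ref{prop:alt}}
The partial Fourier sums of a square wave are uniformly bounded. So there is $c>0$ such that, for all $n$, the function
$$\frac12+c\sum_{j=0}^n\frac{(-1)^j\cos((2j+1)\varphi)}{2j+1}$$
takes values in $[1/4,3/4]$. Let $M_1$ be its Fej\'er--Riesz factor. Apply Lemma~\ref{lma:real} with $M(z)=M_1(z^\ell)$, and take $z_0=e^{i\pi/(2\ell)}$, so that $t^2=1/2$.

The quadratic part of \eqref{eq:cost} in $w$ is $I-r^2\cT_M^*\cT_M$. It is a Toeplitz matrix whose entries $a_j$ are the Fourier coefficients of $1-r^2|M|^2$, and $a_j=0$ for $0<|j|<\ell$. At time $k$, MPC with $K=K_{L_\zeta}$ minimizes \eqref{eq:cost} over $w_k,\dots,w_{k+\ell-1}$, with earlier values fixed and later values zero. Stationarity in $w_k$ thus reads
$$\sum_{j=0}^ka_{k-j}w_j=r^2(\cT_M^*h^0)_k.$$
In other words, the closed loop satisfies $\cT_\Gamma w=r^2\cT_M^*h^0$, where $\Gamma(z)=\sum_{j\geq0}a_jz^j$. On the circle, $2\re\Gamma=a_0+1-r^2|M|^2>0$, so the polynomial $\Gamma$ has no zeros in the closed disc. By \eqref{eq:eig},
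$$\|w\|\to\frac{r^2}{2|\Gamma(z_0)|}\quad\text{as }\lambda\to\bar z_0.$$
Moreover,
$$|\operatorname{Im}\Gamma(z_0)|=\frac{r^2c}2\sum_{j=0}^n\frac1{2j+1},$$
which is unbounded in $n$. Letting first $\lambda\to\bar z_0$ and then $n\to\infty$, we get $\|w\|\to0$, and $J\to1-r^2/2$ by \eqref{eq:cost}. In view of \eqref{eq:lim},
$$\frac J{J^*}\to\frac{(1-r^2/2)^2}{1-r^2}=\frac{(\zeta+1)^2}{4\zeta}.$$

\end{document}
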